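# Minimax Rates and the Root-N Threshold for Average Kernel Estimators When the Bias Is a Mixture of Powers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimators of the average density and of the density weighted average derivative lose the root-$N$ rate when the relevant degree of smoothness $s$ falls below $k/4$, where $k$ is the dimension. We determine how much of this loss can be recovered by combining bandwidths when the rate of the bias is uncertain. We assume that, up to a remainder $O(h^\beta)$, the bias is an unknown mixture of powers of the bandwidth $h$. The exponents range from the rate implied by $s$ to a known $\beta$ below the kernel order. For bounded densities and responses we obtain the minimax rate over all estimators, up to logarithmic factors. A non-convex combination of kernel estimators attains it, and a data-driven version does so in probability without knowledge of $s$. The exponent of the rate comes from a free boundary problem, which we solve explicitly. As $\beta$ grows, the threshold for root-$N$ estimation of the average density falls from $k/4$ to a sharp limit of about $0.1211k$. We also find the corresponding limit for the average derivative.

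***Keywords:*** Average density, average derivative, combined estimator, minimax rate, obstacle problem.

JEL Classification: C14.

## 1. Introduction

Averaging a kernel estimator over the sample can produce a parametric rate of convergence. The leading examples are the average density and the density weighted average derivative estimator (ADE) of Powell, Stock and Stoker (PSS, 1989). The parametric rate requires smoothness. If a density on $\mathbb R^k$ has $s$ derivatives, its average can be estimated at rate $N^{-1/2}$ when $s\ge k/4$, and only at rate $N^{-4s/(4s+k)}$ otherwise (Bickel and Ritov, 1988; Birgé and Massart, 1995; see Giné and Nickl, 2008 for kernel estimators).

Kotlyarova, Schafgans and Zinde-Walsh (KSZ, 2011) study what can be done when smoothness is uncertain and may be insufficient. Following Woodroofe (1970), they assume that the bias behaves like a power of the bandwidth with an unknown exponent. Building on Kotlyarova and Zinde-Walsh (2006) and Schafgans and Zinde-Walsh (2010), they show that combining bandwidths with weights of both signs can improve on the optimal bandwidth; see also KSZ (2016, 2021). Their theorem improves the constant in the mean square error. It leaves open whether combining can improve the rate, whether it can restore root-$N$ consistency when no bandwidth does, and whether some other method could do better still.

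When the bias has an expansion with *known* exponents, its terms can be cancelled one by one. This is the generalized jackknife of Schucany and Sommers (1977), and it yields parametric rates for the weighted estimators of Sricharan, Wei and Hero (2013) and Berrett, Samworth and Yuan (2019). Under uncertain smoothness the possible exponents fill an interval, and no weights cancel all of them.

In this paper we answer the three questions for a model in which the bias is an arbitrary bounded mixture of powers $h^u$, $v\le u\le\beta$, plus a remainder $O(h^\beta)$. Here $v$ is the rate that smoothness alone guarantees. With bounded densities and responses and a kernel of order above $\beta$, the minimax rate for both the average density and the ADE is $N^{-\min(\gamma,1/2)}$ up to logarithms, with an explicit $\gamma$. It is attained by a linear combination of kernel estimators, and for $s<k/4$ it is polynomially faster than the rate of the optimal bandwidth. When $\gamma>1/2$ the combination has the same limit distribution as in the smooth case. For the average density this happens for all large $\beta$ if $s>s_*\approx0.1211k$. If $s<s_*$, no estimator has root-$N$ risk uniformly over the model, for any $\beta$.

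Combining bandwidths amounts to extrapolating to $h=0$. Power laws for the extrapolation of analytic functions are studied by Demanet and Townsend (2019). The closest result known to us is that of Brown and Grabovsky (2024), who find an arcsine exponent for extrapolating mixtures of exponentials. An average estimator differs in having two sources of noise, its linear and its quadratic part. The linear part is harmless for a single bandwidth, but large weights amplify it. The resulting constraint binds on a set that must be found as part of the solution.

For the lower bound we use the duality between linear estimators and pairs of hypotheses, an idea due to Donoho and Liu (1991) and combined with complex analysis by Polyanskiy and Wu (2019). Our functionals are quadratic, so the dual solution does not itself define a pair of distributions. We realize it by deterministic perturbations at low frequencies and by random signs, as in Bickel and Ritov (1988), at high frequencies.

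Section 2 gives the assumptions. Section 3 finds the rate attainable by linear combinations. Section 4 proves its optimality and derives the threshold. Section 5 removes the need to know $s$, and Section 6 reports the size of the gains. The longer proofs are in the Appendix.

## 2. Notation and Classes of Estimators

We observe an i.i.d. sample $z_i=(y_i,x_i)$, $i=1,\dots,N$, where $x_i\in\mathbb R^k$ has density $f$. Write $g(x)=E(y\mid x)$ and $m=gf$. The Fourier transform is $\hat f(\xi)=\int e^{-i\xi\cdot x}f(x)dx$. The total variation of a signed measure is $\|\mu\|$, and $c,C$ are positive constants that do not depend on $N$.

An *average kernel based estimator* of a scalar $\delta_0$ is a U-statistic
$$\hat\delta_N(h)=\binom N2^{-1}\sum_{i<j}p_h(z_i,z_j).$$
Its bias is $B(h)=Ep_h-\delta_0$. Its linear part is the sample mean of $\psi_h(z)=2\{Ep_h(z,z_2)-Ep_h\}$. Fix $d>0$ and $0<s<v<\beta<\infty$.

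**Assumption 1.** *There is a signed measure $\mu$ on $[v,\beta]$ with $\|\mu\|\le L$ such that*
$$\Big|B(h)-\int h^u\mu(du)\Big|\le Lh^\beta\qquad\text{for all }h>0.$$

If $B$ is bounded, the range $h>1$ only affects the value of $L$. A point mass $\mu$ gives the stabilized bias of KSZ with a specified remainder. Mixtures arise when the degree of smoothness varies across the population; Section 6 has an example.

**Assumption 2.** *There is a function $\psi$ with $E\psi=0$ and $E\psi^2\le L^2$ such that, for all $h>0$,*
$$E(\psi_h-\psi)^2\le L^2\min(h,1)^{2s},\qquad Ep_h^2\le L^2h^{-d}.$$

Our two examples are indexed by $q\in\{0,1\}$. With $K_h=h^{-k}K(\cdot/h)$ they are as follows.

| | $\delta_0$ | $p_h(z_1,z_2)$ | $\psi(z)$ |
|---|---|---|---|
| Average density, $q=0$ | $\int f^2$ | $K_h(x_1-x_2)$ | $2\{f(x)-\delta_0\}$ |
| ADE, $q=1$ | $-2\int m\,\partial_1f$ | $-(y_1-y_2)(\partial_1K_h)(x_1-x_2)$ | $2\{\partial_1m(x)-y\partial_1f(x)-\delta_0\}$ |

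For the ADE, $\delta_0$ is the first component of $E[f(x)g'(x)]$, written after integration by parts.

The kernel $K$ is even and bounded, integrates to one, and has finite absolute moments of all orders. For $q=1$ it also has a continuous, bounded and integrable gradient. Its order $r$ exceeds $\beta$, so that the bias is governed by smoothness and not by the kernel.

For these examples set
$$d=k+2q,\qquad v=2s+q.$$
Let $\mathcal P_q(s,\beta,L)$ be the set of distributions that satisfy Assumption 1, have $f\le L$ and $|y|\le1$, and obey
$$\int_{|\xi|\ge\lambda}|\xi|^{2q}\big(|\hat f|^2+q|\hat m|^2\big)d\xi\le L\min(1,\lambda^{-2s})\qquad\text{for all }\lambda>0.\tag{1}$$

Condition (1) says that $f$, or for the ADE the gradients of $f$ and $m$, have smoothness $s$ in the mean square sense. By itself it gives $|B(h)|\le Ch^v$, and a single bandwidth then yields the rate $N^{-1/2}+N^{-2v/(2v+d)}$. Assumption 1 restricts the form of the bias without making it smaller.

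Assumption 2 holds uniformly on $\mathcal P_q(s,\beta,L)$, with a larger constant. The bound on $Ep_h^2$ follows from $f\le L$ and $|y|\le1$. The other bounds follow from these, Plancherel's identity and $|\hat K(\xi)-1|\le C\min(1,|\xi|^r)$, on summing (1) over dyadic shells.

## 3. The Rate Attainable by Linear Combinations

Consider $\tilde\delta_N=\sum_ja_j\hat\delta_N(h_j)$, with finitely many bandwidths and real weights that sum to one. Define
$$e_N(h)=N^{-1/2}h^s+N^{-1}h^{-d/2},$$
$$\mathcal C_N(a)=\max_{v\le u\le\beta}\Big|\sum_ja_jh_j^u\Big|+\sum_j|a_j|\{h_j^\beta+e_N(h_j)\}.\tag{2}$$
Let $\bar\psi=N^{-1}\sum_i\psi(z_i)$. In the Hoeffding decomposition of $\hat\delta_N(h)$, the quadratic part has variance at most $\binom N2^{-1}Ep_h^2$. Assumptions 1 and 2 and the triangle inequality therefore give
$$\big\{E(\tilde\delta_N-\delta_0-\bar\psi)^2\big\}^{1/2}\le2L\,\mathcal C_N(a).\tag{3}$$

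Let $\rho_N$ be the infimum of (2) over all such bandwidths and weights. We call $\tilde\delta_N$ a *combined estimator* if $\mathcal C_N(a)\le2\rho_N$. The criterion is convex in the weights and involves neither the data nor $L$.

To describe the rate of $\rho_N$, put $\ell_1=s+d/2$ and $\ell_2=\beta-s$. Define angles $0\le\theta_1\le\theta_2<\pi/2$ by
$$\ell_1\theta_1+\ell_2\theta_2=\tfrac\pi2(\beta-v)\tag{4}$$
together with one further equation:

* **(i)** $\theta_1=\theta_2$, if $\ell_2\le\ell_1$;
* **(ii)** $\ell_1\cos\theta_1=\ell_2\cos\theta_2$, if $\ell_2>\ell_1$ and $\ell_2\arcsin(\ell_1/\ell_2)>\frac\pi2(v-s)$;
* **(iii)** $\theta_1=0$, otherwise.

In case (ii), as $\theta_1$ runs over $[0,\pi/2]$, the left side of (4) increases from $\ell_2\arccos(\ell_1/\ell_2)$ to $\frac\pi2(\beta+d/2)$. Hence there is a unique solution, and it has $0<\theta_1<\theta_2$.

In cases (i) and (ii), define $z_0\in(0,1)$ and $\gamma$ by
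$$\sum_{i=1}^2\ell_i\arctan(z_0\cot\theta_i)=\frac{\pi d}4,\qquad
\gamma=1-\frac1\pi\sum_{i=1}^2\arctan\frac{z_0}{\sin\theta_i\sqrt{1-z_0^2}}.\tag{5}$$
In case (iii), set $\gamma=\frac12+\frac s{2s+d}$.

**Theorem 1.** *For $d>0$, $0<s<v<\beta$ and all large $N$,*
$$N^{-\gamma}\le\rho_N\le CN^{-\gamma}(\ln N)^4.$$
*The upper bound remains valid, with the same $\gamma$, if $s$ and $v$ in (2) are each changed by at most $2(\ln N)^{-2}$.*

**Proof.** See Appendix. ■

The formula has the following origin. The function $A(w)=\sum a_jh_j^w$ is analytic and $A(0)=1$. The criterion controls $A$ on the segment $[v,\beta]$ and on the three vertical lines with real parts $-d/2$, $s$ and $\beta$. Thus $\ln|A/\mathcal C_N(a)|/\ln N$ is a subharmonic function lying below the levels $0$ on the segment and $1$, $1/2$, $0$ on the lines. The exponent $\gamma$ is the largest value that such a function can take at the origin.

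The middle line represents the linear part of the estimator. Its constraint binds nowhere in case (i), on two half-lines in case (ii), and everywhere in case (iii).

## 4. Asymptotic Optimality of the Combined Estimator

Theorem 1 concerns one error bound for one family of estimators. The next theorem, our main result, shows that no estimator has a better exponent. Let
$$R_N=\inf_{\hat\delta}\ \sup_{P\in\mathcal P_q(s,\beta,L)}\big\{E_P(\hat\delta-\delta_0)^2\big\}^{1/2},$$
where the infimum is over all measurable functions of the sample.

**Theorem 2.** *Let $q\in\{0,1\}$, $s>0$ and $2s+q<\beta<r$. Let $\gamma$ be the exponent of Section 3 for $d=k+2q$ and $v=2s+q$. There is $L_0$ such that, for $L\ge L_0$ and all large $N$,*
$$c\Big(N^{-1/2}+\frac{N^{-\gamma}}{\ln N}\Big)\le R_N\le C\big(N^{-1/2}+N^{-\gamma}(\ln N)^4\big).$$
*The combined estimator attains the upper bound. If $\gamma>1/2$, then for every $P$ in the class*
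$$\sqrt N(\tilde\delta_N-\delta_0)\Rightarrow\mathcal N(0,E\psi^2).$$

**Proof.** The upper bound and the limit distribution follow from (3) and Theorem 1. The lower bound is proved in the Appendix. ■

To locate the root-$N$ threshold, define on $[0,1]$
$$F_1(\sigma)=\sqrt{1-\sigma^2}-\arcsin\sigma,\qquad F_2(\sigma)=\arcsin\sqrt\sigma-\sqrt{\sigma(1-\sigma)}.$$
The first function is decreasing and the second is increasing. Let $\sigma(s)$ solve
$$F_1(\sigma)=\frac{\pi(s+q)}{2s+d},$$
with $\sigma(s)=0$ if the right side is at least one. Put
$$s_*=\inf\Big\{s>0:\ F_2(\sigma(s))<\frac{\pi s}{2s+d}\Big\}.\tag{6}$$

**Corollary 1.** *In the setting of Theorem 2, $\gamma$ is nondecreasing in $\beta$ and strictly exceeds $2v/(2v+d)$. Moreover:*

*(a) If $s>s_*$, then $\gamma>1/2$ for all sufficiently large $\beta$. For such $\beta$ the combined estimator is root-$N$ consistent and asymptotically normal.*

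*(b) If $s<s_*$, then $\sup_\beta\gamma<1/2$. Hence $\sqrt N R_N\to\infty$ for every $\beta$.*

**Proof.** See Appendix. ■

For the average density the threshold is determined by $F_1(\sigma)=F_2(\sigma)$. The root is $\sigma\approx0.5205$, which gives $s_*\approx0.1211k$.

The linear part cannot be ignored in this calculation. Without its constraint the formula of case (i) would apply for all $\beta$. That formula tends to $\frac2\pi\arccos\{k/(4s+k)\}$ and would suggest the threshold $(\sqrt2-1)k/4\approx0.1036k$, which Corollary 1(b) rules out.

## 5. Implementation with Unknown Smoothness

The weights in Section 3 depend on $s$. We remove this dependence by the method of Lepski (1990), in the form given by Goldenshluger and Nemirovski (1997). The value of $\beta$ is still taken as known.

Let $s_j=j(\ln N)^{-2}$ for those $j\ge1$ with $2s_j+q<\beta$. Let $\tilde\delta^{(j)}$ be a combined estimator for $(s,v)=(s_j,2s_j+q)$, and let $\mathcal C^{(j)}$ be its value of (2). Let $I_j$ be the closed interval with centre $\tilde\delta^{(j)}$ and radius $(\ln N)^2\mathcal C^{(j)}$. Define $\check\delta_N$ as the midpoint of the last nonempty set in the sequence $I_1,\ I_1\cap I_2,\ \dots$

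**Theorem 3.** *Fix $q$ and $\beta<r$. For every $L$ and every $s>0$ with $2s+q<\beta$,*
$$\sup_{P\in\mathcal P_q(s,\beta,L)}P\Big(|\check\delta_N-\delta_0-\bar\psi|>CN^{-\gamma}(\ln N)^6\Big)\to0.$$
*In particular, $\sqrt N(\check\delta_N-\delta_0)\Rightarrow\mathcal N(0,E\psi^2)$ whenever $\gamma>1/2$.*

**Proof.** Let $j_*$ be the largest $j$ with $s_j\le s$. For $j\le j_*$, Assumptions 1 and 2 hold at $(s_j,2s_j+q)$ with a common constant. By (3) and Chebyshev's inequality, each such $I_j$ misses $\delta_0+\bar\psi$ with probability at most $C(\ln N)^{-4}$. So all of them contain this point with probability at least $1-C(\ln N)^{-2}$.

On that event $\check\delta_N\in I_{j_*}$, and therefore $|\check\delta_N-\delta_0-\bar\psi|\le2(\ln N)^2\mathcal C^{(j_*)}$. The last statement of Theorem 1 bounds $\mathcal C^{(j_*)}$. ■

## 6. Performance of the Combined Estimator: Size of the Gains

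Table 1 evaluates (6). For the ADE, $s$ is the smoothness of the gradients of $f$ and $m$.

**Table 1: Smoothness threshold for the root-$N$ rate, as $\beta\to\infty$.**

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Single bandwidth | 0.25 | 0.50 | 0.75 | 1.00 | 1.25 |
| Combined, average density | 0.121 | 0.242 | 0.363 | 0.485 | 0.606 |
| Combined, ADE | 0 | 0.067 | 0.174 | 0.289 | 0.406 |

The gain in the rate remains substantial below the threshold, as Table 2 shows.

**Table 2: Average density, exponent of $1/N$ in the RMSE, as $\beta\to\infty$.**

| $v/k$ | 0.05 | 0.10 | 0.20 | 0.25 |
|---|---|---|---|---|
| Optimal bandwidth | 0.091 | 0.167 | 0.286 | 0.333 |
| Combined (minimax) | 0.258 | 0.352 | 0.466 | 0.500 |

For an example with a continuum of exponents, take $q=0$ and a product kernel. Let the first regressor be gamma distributed with unit scale and an unobserved random shape $\alpha\in[\alpha_0,\alpha_1]$, where $\alpha_0\ge1$. Let the other regressors be independent normals, which contribute $O(h^r)$ to the bias.

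The squared modulus of the first characteristic function is $E\{(1+i\xi)^{-\alpha}(1-i\xi)^{-\alpha'}\}$, with $\alpha'$ an independent copy of $\alpha$. Expand it in powers of $1/\xi$ and integrate against $\hat K(h\xi)-1$, as in Lemma 2 below. This gives Assumption 1 with exponents $\alpha+\alpha'-1+j$, $j=0,1,\dots$, and (1) holds with $s=\alpha_0-1/2$.

For $\alpha_0=1$ and $k=4$, the rate guaranteed by the optimal bandwidth is $N^{-1/3}$. Since $1/2>0.485$, the combined estimator with sufficiently large $\beta$ and $r$ is root-$N$ consistent, whatever the distribution of $\alpha$.

## 7. Conclusions

When the bias is an unknown mixture of powers, non-convex combination improves the rate of average kernel estimators. For the average density and the ADE, on the classes studied here, no method does better by more than logarithmic factors. For large $\beta$, root-$N$ estimation of the average density needs slightly less than half of the classical smoothness.

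These results depend on Assumption 1, and so do not contradict the classical lower bounds. Our lower bound uses general mixtures, and faster rates may be possible if the bias is known to contain only a few powers. We have not determined the exact logarithmic factors, or whether the root-$N$ rate holds when $\gamma=1/2$. The weights may be large, and we make no claim about small samples.

## 8. Appendix

Besides the maximum principle for subharmonic functions that are bounded above (Ransford, 1995), we use three known results.

**(OT)** Let $\phi$ be continuous and subharmonic on a bounded domain $\Omega\subset\mathbb C$, and let $w_0\in\Omega$. There is a holomorphic $F$ with $F(w_0)=1$ and $\int_\Omega|F|^2e^{-\phi}\le Ce^{-\phi(w_0)}$, where $C$ depends only on the diameter of $\Omega$ (Ohsawa and Takegoshi, 1987).

**(SZ)** For trigonometric polynomials $t_n$ in $k$ variables of degree at most $M$, and independent random signs $\varepsilon_n$,
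$$E\Big\|\sum\varepsilon_nt_n\Big\|_\infty\le C_k\Big\{\ln(2M)\sum\|t_n\|_\infty^2\Big\}^{1/2}.$$
This is the Salem–Zygmund inequality (Kahane, 1985, Ch. 6).

**(P)** Let $F$ be smooth on $\mathbb R^k$ with $|F(\xi)|\le C(1+|\xi|)^{-k-\epsilon}$ for some $\epsilon>0$. Suppose its derivatives up to an order $J>k$ are integrable. Then
$$\Big|\sum_{n\in\mathbb Z^k}F(n)-\int F\Big|\le C_{k,J}\max_{|\alpha|=J}\|\partial^\alpha F\|_1.$$
This follows from Poisson summation (Stein and Weiss, 1971, Ch. VII).

### The free boundary problem.

**Lemma 1.** *There is a continuous subharmonic function $U\ge0$ on $\mathbb C$, bounded on vertical strips and with $U(\bar w)=U(w)$, such that:*

*(a) $U(0)=\gamma$. Also $U=1$ on $\Re w=-d/2$, $U\le1/2$ on $\Re w=s$, and $U=0$ on $[v,\beta]\cup\{\Re w\ge\beta\}$.*

*(b) There is a closed subset $\Gamma$ of the line $\Re w=s$ on which $U=1/2$, and $U$ is harmonic on*
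$$\Omega=\{-d/2<\Re w<\beta\}\setminus([v,\beta]\cup\Gamma).$$

*(c) $|U(w)-U(w')|\le C|w-w'|^{1/2}$ whenever $|w-w'|\le1$.*

**Proof.** Let $H=\{\Re z>0\}$ and $p_i=\tan\theta_i$. The principal branch of $\arctan$ maps $H$ onto $\{0<\Re w<\pi/2\}$. Its real part at the boundary point $it$ is $0$ for $|t|<1$ and $\pi/2$ for $|t|>1$. Define
$$W(z)=-\frac d2+\frac2\pi\sum_{i=1}^2\ell_i\arctan\frac z{p_i},\qquad
\Phi(z)=1-\frac1\pi\sum_{i=1}^2\arctan\frac z{\sin\theta_i\sqrt{1-z^2}},$$
on $H$ and on $H\setminus[1,\infty)$ respectively. We treat case (ii) first.

*The map $W$.* We have
$$W'(z)=\frac2\pi\sum_i\frac{\ell_ip_i}{p_i^2+z^2}.$$
Thus $zW'(z)=\frac2\pi\sum\ell_i/(z/p_i+p_i/z)$ has positive real part on $H$. The function $\omega\mapsto W(e^\omega)$ therefore has a derivative with positive real part on a convex strip, so $W$ is injective.

Follow $W(it)$ as $t$ increases from zero.

* For $t<p_1$, it runs up the line $\Re w=-d/2$ from the real axis to infinity.
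* For $p_1<t<p_2$, it lies on $\Re w=s$, and $W'(it)$ increases from $-\infty$ to $\infty$ with a single zero $t_*$. So it descends from infinity to a point $s+iy_0$, with $y_0>0$, and then returns to infinity.
* For $t>p_2$, it descends the line $\Re w=\beta$ to the point $\beta$.

By symmetry, $W$ maps $H$ conformally onto the strip $\{-d/2<\Re w<\beta\}$ with the set $\Gamma=\{s+iy:|y|\ge y_0\}$ removed. The sign of $W'(it)$ shows that $t<t_*$ corresponds to the left side of $\Gamma$ and $t>t_*$ to its right side. By (4), $W(1)=v$, so $[1,\infty)$ is mapped onto $[v,\beta)$. By (5), $W(z_0)=0$.

*The function $U$.* Put $U=\Re\,\Phi\circ W^{-1}$ on $\Omega$. The map $\zeta=z/\sqrt{1-z^2}$ sends $H\setminus[1,\infty)$ onto $H$, so $U$ is harmonic and $0<U<1$. By (5), $U(0)=\gamma$.

At $z=it$ the point $\zeta$ is imaginary, and $|\zeta|<\sin\theta_i$ exactly when $|t|<p_i$. On either side of $(1,\infty)$ it is imaginary with $|\zeta|>1$. Hence $U$ extends continuously with the value $1$ on $\Re w=-d/2$, the value $1/2$ on $\Gamma$, and the value $0$ on $[v,\beta]$ and on $\Re w=\beta$.

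Differentiation gives
$$\Phi'(z)=-\frac1{\pi\sqrt{1-z^2}}\sum_i\frac1{\cos\theta_i}\,\frac{p_i}{p_i^2+z^2}.$$
Since $\ell_1\cos\theta_1=\ell_2\cos\theta_2$, the sum is proportional to $W'(z)$. Writing $w=x+iy=W(z)$, we obtain
$$U_x-iU_y=-\frac{c_0}{\sqrt{1-z^2}},\qquad c_0=\frac1{2\ell_2\cos\theta_2}.\tag{A.1}$$
Extend $U$ by $0$ for $x>\beta$ and by $1-c_0(x+d/2)$ for $x<-d/2$.

*The bound on the middle line.* If $y>0$, then $z$ lies in the first quadrant and (A.1) gives $U_y>0$. Hence $U(s+iy)\le U(s+iy_0)=1/2$ for $|y|\le y_0$.

*Subharmonicity.* Where $U=0$ the sub-mean inequality is trivial. Across a vertical segment it suffices, by Green's formula, that $U_x$ jumps upwards. At the image of $it$, (A.1) gives
$$U_x=-c_0/\sqrt{1+t^2}.$$
This is at least $-c_0$, so the jump across $\Re w=-d/2$ is nonnegative. It increases in $|t|$, and the right side of $\Gamma$ corresponds to the larger values of $|t|$. So the jump across $\Gamma$ is also nonnegative. The two endpoints of $\Gamma$ are removable because $U$ is continuous.

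*Regularity.* By (A.1) and the analyticity of $W$ at $1$, we have $|\nabla U|\le C(1+|w-v|^{-1/2})$ off finitely many lines. Integrating along segments proves (c).

*Case (i).* Here $p_1=p_2$ and $\Gamma$ is empty. Formula (A.1) holds with $c_0=1/\{(\ell_1+\ell_2)\cos\theta_1\}$, and only the bound on the middle line needs a new argument. The maximum principle gives $U\le(\beta-x)/(\ell_1+\ell_2)$ in the strip. At $x=s$ this is at most $1/2$.

*Case (iii).* Replace the first arctangent in both $W$ and $\Phi$ by $\pi/2$. Then $W$ maps $H$ onto $\{s<\Re w<\beta\}$, and (A.1) holds there. For $x\le s$ put $U=1-(x+d/2)/(2\ell_1)$, and let $\Gamma$ be the whole middle line. In this case (4) implies $\ell_2\cos\theta_2\ge\ell_1$. Hence $c_0\le1/(2\ell_1)$ and the jump of $U_x$ across $\Gamma$ is nonnegative. Finally, $U(0)=1-d/(4\ell_1)=\gamma$. ■

### Proof of Theorem 1.

*Lower bound.* Given bandwidths and weights, let $A(w)=\sum a_jh_j^w$. This entire function is bounded on vertical strips. By (2) and Lemma 1,
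$$|A(w)|\le\mathcal C_N(a)N^{U(w)}\qquad\text{on }\partial\Omega.$$
The function $\ln|A|-U\ln N$ is subharmonic and bounded above on $\Omega$, so the inequality holds throughout $\Omega$. At $w=0$ it reads $1\le\mathcal C_N(a)N^\gamma$.

*Upper bound.* Let $\tau=(\ln N)^{-2}$ and $\Pi=\{\Re w>-d/2-2\}$. The map $w\mapsto1/(w+d/2+3)$ sends $\Pi$ onto a disc. Apply (OT) on that disc with the weight corresponding to $2U\ln N$. This gives a holomorphic $F$ on $\Pi$ with $F(0)=1$ and
$$\int_\Pi|F|^2N^{-2U}|w+d/2+3|^{-4}\le CN^{-2\gamma}.$$
By Lemma 1(c), $N^U$ varies by a bounded factor over distances of order $\tau$. The sub-mean inequality for $|F|^2$ on discs of radius $\tau$ yields
$$|F(w)|\le C\tau^{-1}(1+|w|)^2N^{U(w)-\gamma},\qquad\Re w\ge-d/2-1.$$
Set $A(w)=\frac12e^{w^2}\{F(w)+\overline{F(\bar w)}\}$. Then $A(0)=1$ and
$$|A(x+iy)|\le C\tau^{-1}e^{-y^2/2}N^{U(x+iy)-\gamma},\qquad-d/2-1\le x\le\beta+1.\tag{A.2}$$

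Define
$$a(h)=\frac1{2\pi}\int A(x+iy)h^{-x-iy}dy.$$
This function is real and continuous, and by Cauchy's theorem it does not depend on $x$. Mellin inversion gives $\int_0^\infty h^wa(h)\,dh/h=A(w)$ inside the strip in (A.2). Thus the signed measure $a(h)dh/h$ has mass one, and (A.2) gives
$$\max_{v\le u\le\beta}|A(u)|\le C\tau^{-1}N^{-\gamma}.$$

Let $(x,\lambda)$ be one of $(-d/2,1)$, $(s,1/2)$ and $(\beta,0)$. Computing $a(h)$ on the two lines with real parts $x\pm\tau$, we get
$$h^x|a(h)|\le C\tau^{-1}N^{\lambda-\gamma}\min(h,1/h)^\tau,
\qquad\text{so}\qquad\int h^x|a(h)|\frac{dh}h\le C\tau^{-2}N^{\lambda-\gamma}.$$
Every term of (2), evaluated at this signed measure, is therefore at most $C\tau^{-2}N^{-\gamma}$.

The integral $\int(h^{-d/2}+h^\beta)|a(h)|\,dh/h$ is finite. So Riemann sums on a sufficiently wide and fine finite grid approximate the mass and all these terms as closely as desired. Dividing by the resulting mass gives the required weights.

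By Lemma 1(c), changing $s$ and $v$ by at most $2\tau$ changes these bounds only by a constant factor. ■

### Distributions with a prescribed spectrum.

Let $\varphi$ be an even Schwartz probability density whose Fourier transform is supported in $\{|\xi|<1/2\}$. The normalized square of a suitable band-limited function will do. Put $\nu(d\eta)=(2\pi)^{-k}|\hat\varphi(\eta)|^2d\eta$, with total mass $\nu_0$.

Under $P_0$, let $x$ have density $\varphi$ and let $y$ be an independent random sign. The functions $e^{in\cdot x}$, $n\in\mathbb Z^k$, are orthonormal under $P_0$. For coefficients $c=(c_n)_{n\ne0}$ with $c_{-n}=\bar c_n$, define the real function
$$G_c(y,x)=\sum_{n\ne0}c_n\Big(1-iqy\frac{n_1}{|n|}\Big)e^{in\cdot x}.$$
It satisfies $E_0G_c=0$ and $E_0G_c^2\le2\sum|c_n|^2$. When $\|G_c\|_\infty\le1/2$, let $P_c$ have density $1+G_c$ with respect to $P_0$. Under $P_c$,
$$\hat f(\xi)=\hat\varphi(\xi)+\sum c_n\hat\varphi(\xi-n),\qquad\hat m(\xi)=-iq\sum\frac{n_1}{|n|}c_n\hat\varphi(\xi-n).$$
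The translates of $\hat\varphi$ have disjoint supports. With $\chi(\xi)=(2\xi_1/|\xi|)^q$, Plancherel's identity therefore gives
$$\delta_0=\nu_0\Big\{1-q+\sum|c_n|^2\chi(n)n_1^q\Big\},\tag{A.3}$$
$$B(h)=(1-q)T_h(0)+\sum|c_n|^2\chi(n)T_h(n),\tag{A.4}$$
where
$$T_h(\xi)=\int(\xi_1+\eta_1)^q\{\hat K(h(\xi+\eta))-1\}\nu(d\eta).$$
Both (A.3) and (A.4) depend on $c$ only through the moduli $|c_n|$. Fix an integer $J>\max(r,d)$.

**Lemma 2.** *Let $S$ be smooth and vanish on $\{|\xi|\le1\}$. Suppose that, for a signed measure $\mu$ on $[v,\beta]$ with $\|\mu\|\le C_1$,*
$$|\partial^\alpha S(\xi)|\le C_1|\xi|^{-k-q-v-|\alpha|}\qquad(|\alpha|\le J),$$
$$\Big|S(\xi)-\int|\xi|^{-k-q-u}\mu(du)\Big|\le C_1|\xi|^{-k-q-\beta}\qquad(|\xi|\ge2).$$
*If $|c_n|^2=S(n)$ and $\|G_c\|_\infty\le1/2$, then $P_c\in\mathcal P_q(s,\beta,L_0)$, where $L_0$ depends on $S$ and $c$ only through $C_1$.*

**Proof.** The density is bounded. Condition (1) follows from $\sum_{|n|\ge\lambda}|n|^{q-k-v}\le C\lambda^{-2s}$. By (A.4) the bias is bounded, so it remains to check Assumption 1 for $h\le1$. The first term of (A.4) is $O(h^r)$.

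The moment conditions on $K$ imply
$$|\partial^\alpha T_h(\xi)|\le Ch^r|\xi|^{q+(r-|\alpha|)_+},\qquad|\xi|\ge1.$$
By Leibniz's rule, every derivative of order $J$ of $S\chi T_h$ is bounded by $Ch^r|\xi|^{-k-v}$. The function and its lower derivatives are $O(|\xi|^{-k-v})$, because $\hat K$ has bounded derivatives. Hence (P) gives
$$B(h)=\int\{\hat K(h\xi)-1\}\Lambda(\xi)\,d\xi+O(h^r),\qquad\Lambda(\xi)=\xi_1^q\int(S\chi)(\xi-\eta)\,\nu(d\eta).$$

For $|\xi|\ge3$, insert the representation of $S$ and expand $|\xi-\eta|^{-k-q-u}\chi(\xi-\eta)$ in $\eta$ up to order $r-1$. This yields
$$\Lambda(\xi)=\sum_{j=0}^{r-1}\int_{u+j\le\beta}\Lambda_{u,j}(\xi)\,\mu(du)+O(|\xi|^{-k-\beta}).$$
Here $\Lambda_{u,j}$ is homogeneous of degree $-k-u-j$ and uniformly bounded on the unit sphere. Terms with $u+j>\beta$ have been absorbed in the remainder. The same relation holds for $0<|\xi|<3$, where each of its terms is $O(|\xi|^{-k-\beta})$.

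Since $0<v<\beta<r$, the integral $\int|\hat K(\xi)-1||\xi|^{-k-u}d\xi$ is bounded over $u\in[v,\beta]$. By scaling, $\Lambda_{u,j}$ contributes a bounded multiple of $h^{u+j}$ to $B(h)$, and the remainder contributes $O(h^\beta)$. This is Assumption 1. ■

### Proof of Theorem 2 (lower bound).

*The parametric term.* Take $c_n=t\in[1/16,1/8]$ for $n=\pm(1,0,\dots,0)$, and $c_n=0$ otherwise. By (A.4), $|B(h)|\le C\min(1,h^r)$, so these distributions belong to the class with $\mu=0$. By (A.3), $\delta_0=\nu_0(1-q+2^{q+1}t^2)$. The $\chi^2$ divergence between two of them is at most $C(t-t')^2$. Le Cam's two-point argument gives $R_N\ge cN^{-1/2}$.

This suffices when $\gamma\ge1/2$. From now on let $\gamma<1/2$.

*Step 1: the dual solution.* By Theorem 1 and homogeneity, $N^{-\gamma}|\sum a_j|\le\mathcal C_N(a)$ for every finitely supported signed measure $a$ on $(0,\infty)$. The criterion (2) is the sum of two seminorms. By the Hahn–Banach theorem, the functional $a\mapsto N^{-\gamma}\sum a_j$ is the sum of two linear functionals, each dominated by one of these seminorms.

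By the Riesz representation theorem, the first has the form $-\int\sum a_jh_j^u\,\mu(du)$, with $\mu$ on $[v,\beta]$ and $\|\mu\|\le1$. Evaluating the second at a point mass gives
$$\Big|N^{-\gamma}+\int h^u\mu(du)\Big|\le h^\beta+e_N(h)\qquad\text{for all }h>0.$$
Multiply the expression inside the absolute value by $e_N(h)/\{h^\beta+e_N(h)\}$, and call the result $D_0(h)$. Then
$$|D_0(h)|\le e_N(h),\qquad\Big|D_0(h)-N^{-\gamma}-\int h^u\mu(du)\Big|\le h^\beta.$$

Let $D$ be the convolution of $t\mapsto D_0(e^{-t})$ with a fixed smooth probability density supported in $[-1,1]$. Then $D(t)\to N^{-\gamma}$ as $t\to\infty$. Placing derivatives on the smooth factor gives
$$|D^{(j)}(t)|\le C_je_N(e^{-t})\quad(j\ge0),\qquad D^{(j)}(t)=\int e^{-ut}\mu_j(du)+O(e^{-\beta t})\quad(j\ge1),\tag{A.5}$$
where $\mu_j$ is supported in $[v,\beta]$ and $\|\mu_j\|\le C_j$. All constants are independent of $N$.

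*Step 2: two spectra.* Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For a small constant $\epsilon_0>0$ put
$$S_0(\xi)=\epsilon_0\vartheta(|\xi|)|\xi|^{-k-q-v},\qquad
\Delta(\xi)=\frac{\vartheta(|\xi|)|\xi|^{-k-q}D'(\ln|\xi|)}{\ln N},\qquad S_\pm=S_0\pm\Delta.$$
By (A.5),
$$|\partial^\alpha\Delta(\xi)|\le\frac C{\ln N}|\xi|^{-k-q-|\alpha|}\min\{|\xi|^{-v},e_N(1/|\xi|)\},\qquad|\alpha|\le J.\tag{A.6}$$
Also $|\Delta|\le S_0/2$ for large $N$. Both $S_+$ and $S_-$ satisfy the conditions on $S$ in Lemma 2, with $C_1$ independent of $N$.

Let $\delta_\pm$ be the value of (A.3) when $|c_n|^2=S_\pm(n)$. By (P) and (A.6), the sum $\sum\Delta(n)\chi(n)n_1^q$ differs from the corresponding integral by $O(N^{-1/2}/\ln N)$. In polar coordinates that integral is a positive constant times
$$\frac1{\ln N}\int_0^\infty\vartheta(e^t)D'(t)\,dt=\frac{N^{-\gamma}+O(N^{-1/2})}{\ln N},$$
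by integration by parts and (A.5). As $\gamma<1/2$, for large $N$ we have
$$\delta_+-\delta_-\ge cN^{-\gamma}/\ln N.\tag{A.7}$$

*Step 3: two priors.* Let $\lambda_N=N^{1/(2s+d)}$. The first term of $e_N(1/|n|)$ dominates for $|n|\le\lambda_N$, and the second for $|n|>\lambda_N$. Define nonnegative numbers $a_n^\pm$ and $b_n^\pm$ by
$$\begin{aligned}
(a_n^\pm)^2&=S_\pm(n),& b_n^\pm&=0&&\text{if }|n|\le\lambda_N,\\
(a_n^\pm)^2&=S_0(n)-|\Delta(n)|,\qquad&(b_n^\pm)^2&=|\Delta(n)|\pm\Delta(n)\qquad&&\text{if }|n|>\lambda_N.
\end{aligned}$$
Choose one index from each pair $\{n,-n\}$ and set
$$c_n=\kappa_na_n^\pm+i\varepsilon_nb_n^\pm,\qquad c_{-n}=\bar c_n,$$
where $\kappa_n$ and $\varepsilon_n$ are signs. Then $|c_n|^2=S_\pm(n)$ for every choice of signs.

Summing (SZ) over dyadic shells shows that coefficients with independent random signs and squared moduli at most $\epsilon|n|^{-k-v}$ satisfy $E\|G_c\|_\infty\le C\sqrt\epsilon$. So if $\epsilon_0$ is small enough, we can fix $\kappa$ such that $\|G_{\kappa a^\pm}\|_\infty\le1/4$ for both $+$ and $-$. Write $\bar P_\pm=P_{\kappa a^\pm}$.

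Let the $\varepsilon_n$ be independent random signs. By (A.6) and the same bound, the event
$$\mathcal E_\pm=\{\|G_{i\varepsilon b^\pm}\|_\infty\le1/4\}$$
has probability at least $1-C(\ln N)^{-1/2}$. On this event, Lemma 2 shows that $P_c$ belongs to the class, and its parameter is exactly $\delta_\pm$. Let $Q_\pm$ be the mixture of the product measures $P_c^N$ over $\varepsilon$, conditioned on $\mathcal E_\pm$.

*Step 4: low frequencies.* The coefficients of $\bar P_+$ and $\bar P_-$ differ only for $|n|\le\lambda_N$. By (A.6) and $v=2s+q$,
$$N\chi^2(\bar P_+,\bar P_-)\le CN\sum_{\substack{|n|\le\lambda_N\\S_0(n)>0}}\frac{\Delta(n)^2}{S_0(n)}\le\frac C{(\ln N)^2}\sum_{0<|n|\le\lambda_N}|n|^{-k}\le\frac C{\ln N}.$$
Hence the total variation distance between $\bar P_+^N$ and $\bar P_-^N$ tends to zero.

*Step 5: high frequencies.* Fix one of the two hypotheses and drop its sign from the notation. For an independent copy $\varepsilon'$ of $\varepsilon$, write
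$$E_0\frac{G_{i\varepsilon b}\,G_{i\varepsilon'b}}{1+G_{\kappa a}}=\sum_{n,n'}\varepsilon_n\varepsilon'_{n'}M_{nn'},\qquad M_{nn'}=b_nb_{n'}V_{nn'}.$$
The symmetric Gram matrix $V$ has bounded operator norm, because $1+G_{\kappa a}\ge3/4$ and $E_0G_c^2\le2\sum|c_n|^2$. Using $b_n^2b_{n'}^2\le(b_n^4+b_{n'}^4)/2$, we obtain $\sum M_{nn'}^2\le C\sum b_n^4$. By (A.6) and $d=k+2q$,
$$N^2\sum b_n^4\le\frac C{(\ln N)^2}\Big(\sum_{0<|n|\le N^2}|n|^{-k}+N^2\sum_{|n|>N^2}|n|^{-2k-2v}\Big)\le\frac C{\ln N}.$$
Thus the eigenvalues $\omega_j$ of $M$ satisfy $N^2\sum\omega_j^2\to0$.

Expanding the squared likelihood ratio gives
$$1+\chi^2(Q,\bar P^N)=E\big[(1+\varepsilon^TM\varepsilon')^N\mid\varepsilon,\varepsilon'\in\mathcal E\big]\le\Pr(\mathcal E)^{-2}E\exp(N\varepsilon^TM\varepsilon').$$
Since $\cosh t\le e^{t^2/2}$, replacing first $\varepsilon$ and then $\varepsilon'$ by independent standard normals can only increase the last expectation. The Gaussian integral equals $\prod_j(1-N^2\omega_j^2)^{-1/2}$. This calculation applies to finite sections of $M$, and the bound passes to the limit by Fatou's lemma. The product tends to one, so $\chi^2(Q_\pm,\bar P_\pm^N)\to0$.

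By Steps 4 and 5, the total variation distance between $Q_+$ and $Q_-$ tends to zero. Any estimator therefore has an error of at least $(\delta_+-\delta_-)/2$, with probability at least $1/2-o(1)$, under some distribution in the class. Together with (A.7), this gives $R_N\ge cN^{-\gamma}/\ln N$. ■

### Proof of Corollary 1.

*Monotonicity.* Let $\beta<\beta'$, and let $U$ and $U'$ be the corresponding functions from Lemma 1. On the boundary of the set $\Omega'$ belonging to $U'$ we have $U\le U'$. The maximum principle gives $U(0)\le U'(0)$, so $\gamma$ is nondecreasing in $\beta$. For fixed $s$ and $d$ it is also nondecreasing in $v$, by (2) and Theorem 1.

For $\beta$ close to $v=2s+q$ we are in case (i). There $U$ is harmonic on $\{-d/2<\Re w<v\}$, equals one on the left edge, and is positive on the right edge except at $v$. Comparison with $(v-x)/(v+d/2)$ gives $\gamma>2v/(2v+d)$. By monotonicity this holds for all $\beta>v$.

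*The limit as $\beta\to\infty$.* Suppose first that $\pi(v-s)/(2\ell_1)<1$. Case (ii) then applies for all large $\beta$, and (4) becomes
$$\ell_2\arcsin(\ell_1\cos\theta_1/\ell_2)-\ell_1\theta_1=\tfrac\pi2(v-s).$$
Hence $\theta_2\to\pi/2$ and $\theta_1\to\theta>0$, where $\cos\theta-\theta=\pi(v-s)/(2s+d)$. Put $\sigma=\sin\theta$, which equals $\sigma(s)$. The equations (5) converge to
$$z_0\cos\theta+\arctan(z_0\cot\theta)=\frac\pi2-\frac{\pi s}{2s+d},\tag{A.8}$$
$$\gamma_\infty=1-\frac1\pi\Big(\arctan\zeta_0+\arctan\frac{\zeta_0}\sigma\Big),\qquad\zeta_0=\frac{z_0}{\sqrt{1-z_0^2}}.$$

The sign of $\gamma_\infty-1/2$ is that of $\sigma-\zeta_0^2$. This is also the sign of $z_*-z_0$, where $z_*=\sqrt{\sigma/(1+\sigma)}$. The left side of (A.8) is increasing in $z_0$ and equals $\pi/2-F_2(\sigma)$ at $z_*$. So $\gamma_\infty-1/2$ has the sign of
$$\frac{\pi s}{2s+d}-F_2(\sigma).\tag{A.9}$$

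Now suppose that $\pi(v-s)/(2\ell_1)\ge1$. Keeping $s$ and $d$ fixed, decrease $v$ until this ratio is just below one. Then $\sigma$ is close to zero and (A.9) is positive. Monotonicity in $v$ gives $\gamma_\infty>1/2$, which agrees with (A.9) at $\sigma(s)=0$.

Finally, $\sigma(s)$ is continuous and nonincreasing in $s$. Hence (A.9), evaluated at $\sigma(s)$, is strictly increasing in $s$. It is negative for $s<s_*$ and positive for $s>s_*$. Parts (a) and (b) now follow from Theorem 2. ■
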